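# Sharp Convergence Time of Quantized Gossip Averaging on Complete Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Ishii introduced a gossip algorithm that averages integer states using one bit of surplus per node. For the complete digraph with uniformly selected edges, they bounded its mean convergence time by $O(n^3\Delta)$, where $n$ is the number of nodes and $\Delta$ is the range of the initial states. Under the same assumptions, we determine the worst-case mean convergence time. It is $\Theta(n(n+\Delta)\ln\min\{n,\Delta\})$ for all $n,\Delta\ge2$, and it is asymptotic to $2n(n+\Delta)\ln\min\{n,\Delta\}$ when $n$ and $\Delta$ both tend to infinity. The proof rewrites the algorithm as a load balancing process and estimates the time it spends with almost all loads equal.

## I. INTRODUCTION

In quantized averaging, nodes with integer states must agree, up to rounding, on the mean of their initial states. If only the receiver of a message changes its state, the state sum is not conserved. Cai and Ishii [1] compensate for this with *surplus* variables. In [2] they gave a version with binary surpluses, the **QA** algorithm, and bounded its mean convergence time by $O(n^3\Delta)$ on complete digraphs with uniform edge selection. Their simulations suggested that the cubic order is not tight, and they left a sharper analysis open.

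In this paper we settle that question in the same setting. Put $\nu:=\min\{n,\Delta\}$. For $\nu\ge2$ the worst-case mean convergence time has order $n(n+\Delta)\ln\nu$, and the leading constant is $2$ as $\nu\to\infty$. In particular, the time is $\Theta(n^2)$ for every fixed $\Delta\ge2$.

The logarithm has a simple informal explanation. A node far below the others can rise only as fast as surplus becomes available. When all but $u$ nodes have the same value of state plus surplus, only about $u$ surpluses are present. Each passage of the majority through an integer therefore costs two harmonic sums, one while $u$ falls and one while it grows again.

We know of no earlier improvement of the bound in [2]. The closest results concern algorithms in which any two nodes that meet can exchange load. For the algorithm of Kashyap, Başar and Srikant [3], Shang et al. [4] obtain $O(n^2\log n)$ on complete graphs with fixed range, and Etesami and Başar [5] relate the convergence time on general graphs to hitting times. With full pairwise averaging on the complete graph, three consecutive values are reached in $O(n\log(n\Delta))$ steps with high probability [6]. Tight bounds for a local search process are given in [7]. One-way updates without surplus are studied in [8]; they conserve the average only in expectation. These analyses do not cover **QA**, where the availability of surplus is itself the bottleneck.

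We borrow several ideas. Convex functions of the loads serve as Lyapunov functions in [3], and exponential potentials are standard in balanced allocation [9]. The inverse-square sum in Lemma 4 and the elementary quadratic lower bound have counterparts in [7]. The main new steps are the estimates on the number of surpluses and their summation over the levels visited by the majority.

### A. Setup and Organization

There are $n\ge2$ nodes. At time $t=0,1,\dots$, node $i$ has a state $x_i\in\mathbb Z$ and a surplus $s_i\in\{0,1\}$. Initially $s=0$, and $x(0)$ lies in $\mathcal X:=\{m,\dots,M\}^n$, where $\Delta:=M-m\ge2$. (If $\Delta\le1$, the convergence time is zero.) Let $\mu$ be the mean of $x(0)$ and $L:=\lfloor\mu\rfloor$. Throughout we keep the two assumptions of [2].

*Assumption* 1. The digraph is complete, with $N:=n(n-1)$ edges.

*Assumption* 2. At each time one edge is selected uniformly, independently of the past.

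The letters $c_0,C$ denote positive absolute constants, and $C_\varepsilon$ a constant depending only on $\varepsilon$. Their values may change from line to line.

Section II states the main theorem and the preliminary lemmas. Sections III and IV prove the upper and lower bounds, and Section V concludes. The preliminary estimates are proved in the Appendix.

## II. QUANTIZED AVERAGING ALGORITHM AND ITS LOAD DYNAMICS

### A. Problem Formulation

When edge $(j,i)$ is selected, the **QA** algorithm of [2] acts as follows. In all cases not listed, nothing changes.

**(R1)** If $x_i=x_j$ and $s_is_j=0$, then $(s_i,s_j)\leftarrow(s_i+s_j,0)$.

**(R2)** If $x_i<x_j$ and $s_i+s_j>0$, then $(x_i,s_i,s_j)\leftarrow(x_i+1,\,s_i+s_j-1,\,0)$.

**(R3)** If $x_i>x_j$ and $s_i=s_j=0$, then $(x_i,s_i)\leftarrow(x_i-1,1)$.

Let $T_{qa}$ be the first time at which every $x_i$ equals $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$, and let $E_{qa}(x_0)$ be its mean when $x(0)=x_0$.

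*Problem* 1. Determine the growth of $\max_{x_0\in\mathcal X}E_{qa}(x_0)$ in $n$ and $\Delta$.

*Theorem* 1. Let Assumptions 1 and 2 hold, and let $\nu=\min\{n,\Delta\}$.

(1) For all $n,\Delta\ge2$,
$$c_0\,n(n+\Delta)\ln\nu\le\max_{x_0\in\mathcal X}E_{qa}(x_0)\le C\,n(n+\Delta)\ln\nu .$$

(2) As $\nu\to\infty$, uniformly in the ratio $\Delta/n$,
$$\max_{x_0\in\mathcal X}E_{qa}(x_0)=(2+o(1))\,n(n+\Delta)\ln\nu .$$

This improves [2, Theorem 2] by a factor of order $n\nu/\ln\nu$.

### B. Load Dynamics

Call $y_i:=x_i+s_i$ the *load*, or *level*, of node $i$. A node is *active* if $s_i=1$ and *passive* otherwise. Let $a$ and $p=n-a$ count the active and passive nodes.

*Lemma* 1. Selecting edge $(j,i)$ has the following effect.

**(F)** If $j$ is passive, no load changes. Afterwards $i$ is active if $y_i>y_j$ and passive otherwise.

**(T)** If $j$ is active and $y_j>y_i$, one unit of load moves from $j$ to $i$, and $j$ becomes passive. If $y_j=y_i+1$ before the move, then $i$ is active afterwards. Otherwise $s_i$ is unchanged.

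If $j$ is active and $y_j\le y_i$, nothing changes.

*Proof.* For $s_j=0$, the only changes are (R3), when $s_i=0$ and $y_i>y_j$, and (R2), when $s_i=1$ and $y_i\le y_j$. For $s_j=1$, the condition $y_j>y_i$ means that either $x_i<x_j$, or $x_i=x_j$ and $s_i=0$. These are the cases in which (R2) or (R1) makes a change, and they give (T). ∎

We call (T) a *transfer*, and a *swap* if $y_j=y_i+1$. The total load is always $n\mu$. For every convex $f$, the sum $\sum_if(y_i)$ never increases. This applies in particular to
$$W_b:=\sum_i(y_i-b)_+,\qquad V_b:=\sum_i(2^{y_i-b}-1)_+\ge W_b\qquad(b\in\mathbb Z).$$
The largest load $y_{\max}$ never increases, and the smallest load $y_{\min}$ never decreases. Also $p\ge1$, since the sender is passive after every step that changes anything.

Let $T$ be the first time at which $y_{\max}-y_{\min}\le1$. From then on all loads lie in $\{L,L+1\}$, every transfer is a swap, and $W_b=n(\mu-b)_+$.

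Before $T$, take $j$ of largest load, $i$ of smallest load, and a passive node $l$. If $y_l<y_j$, the sequence $(l,j),(j,i)$ transfers a unit from $j$ to $i$. Otherwise $(l,i),(i,j),(j,i)$ does so. This lowers the integer $W_L+W_{L+1}\le2n\Delta$. Hence
$$\mathbb E T\le6n\Delta N^3. \tag{1}$$

### C. Preliminaries on Occupation Time

All processes and random sets of times below are adapted to the history of the algorithm. For $I\subseteq[0,T)$ define
$$\langle X\rangle_I:=\frac1N\,\mathbb E\sum_{t\in I}X(t),\qquad\tau(I):=\langle1\rangle_I .$$
We omit $I$ when $I=[0,T)$, so that $\tau=\mathbb ET/N$. For a function $f$ of the configuration, let $\mathcal Lf$ be the sum, over all $N$ edges, of the change in $f$ caused by that edge.

We use two standard identities, both justified by (1). First, if $I=[\sigma,\sigma')$ for stopping times $\sigma\le\sigma'\le T$, then
$$\langle\mathcal Lf\rangle_I=\mathbb E[f(\sigma')-f(\sigma)]. \tag{2}$$
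Second, suppose that at each $t\in I$ we mark $r(t)$ edges and collect a weight $w(t)\ge0$ if a marked edge is selected. Then
$$\mathbb E[\text{total weight collected}]=\langle rw\rangle_I. \tag{3}$$

Let $\mathcal B:=\{t<T:p<n/16\}$ and $\beta:=\tau(\mathcal B)$. The next four lemmas are proved in the Appendix. Except in Lemma 4(1), we assume $n\ge16$.

*Lemma* 2. $\beta\le8n^22^{-n/16}(1+\tau)$.

For $F=\sum_if(y_i)\ge0$ with $f$ convex, let $d_{ji}\ge0$ be the decrease of $F$ when a unit moves from $j$ to a lower node $i$. Let $\ell_j$ be the number of nodes with load less than $y_j$, and put
$$\rho_F:=\frac1n\sum_{j,i:\,y_j>y_i}\ell_j\,d_{ji}.$$

*Lemma* 3. Let $\sigma\le T$ be a stopping time and let $\varphi\ge0$ be non-increasing. Then
$$\langle\varphi(F)\rho_F\rangle_{[\sigma,T)\setminus\mathcal B}\le C\,\mathbb E\int_{F(T)}^{F(\sigma)}\varphi(z)\,dz .$$

In particular, suppose that $F\ge1$ and $\rho_F\ge\lambda F$ on $I\subseteq[\sigma,T)$. Taking $\varphi(z)=1/\max\{z,1\}$ gives
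$$\tau(I\setminus\mathcal B)\le C\lambda^{-1}\,\mathbb E\big[\mathbf 1_{\sigma<T}(1+\ln^+F(\sigma))\big]. \tag{4}$$

*Lemma* 4. (1) For all $n\ge2$, $E_{qa}(x_0)\le N(\tau+1)$.

(2) The set $I$ of times with $y_{\max}-y_{\min}=2$ satisfies $\tau(I\setminus\mathcal B)\le C$. Consequently $E_{qa}(x_0)\ge N(\tau-C-\beta)$.

A configuration is *$\eta$-spread* if no level holds more than $(1-\eta)n$ nodes.

*Lemma* 5. Let $0<\eta<1/4$. Let $I$ be the set of times $t<T$ at which either the configuration is $\eta$-spread, or some level $b$ holds more than $(1-\eta)n$ nodes and $V_b>2\eta n$. Then
$$\tau(I\setminus\mathcal B)\le C\eta^{-2}(\Delta+\ln n)/n .$$

## III. UPPER BOUND ON CONVERGENCE TIME

Put $\Phi:=(1+\Delta/n)\ln\nu$. By Lemma 4(1), the upper bounds in Theorem 1 follow from the next result.

*Proposition* 1. Uniformly in $x_0\in\mathcal X$, we have $\tau\le C\Phi$, and $\tau\le(2+o(1))\Phi$ as $\nu\to\infty$.

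Fix a sufficiently small $\varepsilon>0$ with $1/\varepsilon$ an integer. Set $\delta:=\varepsilon^4$, and let $n$ be large in terms of $\varepsilon$.

### A. Plateaus

For $b\in\mathbb Z$, let $\sigma_b$ be the first time before $T$ at which level $b$ holds more than $(1-\delta)n$ nodes and $V_b\le2\delta n$. Set $\sigma_b=T$ if there is no such time. The *plateau* at level $b$ is
$$I_b:=\{t\in[\sigma_b,T):W_{b-1}\ge(1-\varepsilon)n\}.$$
It is an interval, and it is nonempty exactly when $\sigma_b<T$. Write $\pi_b:=\mathbb P[\sigma_b<T]$. Every time before $T$ lies either in a plateau or in the set of Lemma 5 with $\eta=\delta$.

On $I_b$ we use the notation
$$u:=\#\{i:y_i\ne b\},\qquad k:=\#\{i:y_i\le b-2\},\qquad v:=W_{b-1}-n=W_b-\#\{i:y_i<b\},$$
and $a_+$ is the number of active nodes with load at least $b$. Since $W_b\le2\delta n$,
$$-\varepsilon n\le v\le2\delta n,\qquad u\le2W_b-v\le2\varepsilon n. \tag{5}$$
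Exactly $a_+k$ edges lower $v$, each by one, and no other edge changes it.

Let $I_b'$ be the part of $I_b$ with $y_{\max}\ge b+2$. Let $I_b''$ be the part with $y_{\max}\le b+1$ and $k\ge1$. Both are intervals between stopping times. The rest of $I_b$ is covered by Lemma 4(2).

On $I_b'$ take $F=V_{b+1}$. Transfers to level $b$ give $\rho_F\ge nF/8$, and $F(\sigma_b)\le n$. Thus (4) yields
$$\tau(I_b'\setminus\mathcal B)\le C\pi_b(\ln n)/n. \tag{6}$$

### B. Duration of a Plateau

The next lemma shows that, on average, a plateau has almost as many active nodes at level $b$ or above as it has nodes off level $b$.

*Lemma* 6. For every $b$,
$$\langle u\rangle_{I_b}\le C\langle a_+\rangle_{I_b}+C\pi_b, \tag{7}$$
$$\tau(I_b'')\le(1+C\sqrt\varepsilon)\,\langle a_+/u\rangle_{I_b''}+\frac{C\pi_b}{\sqrt\varepsilon\,n}. \tag{8}$$

*Proof.* Write $a_+=A+A^+$, where $A$ counts the active nodes at level $b$ and $A^+$ those above it. Let $Y$ be $a_+$ plus the number of passive nodes below $b$.

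Pair a passive node at level $b$ with a node that is either below $b$, or passive and above $b$. One of the two edges between them raises $Y$ by one through (F). The number of such pairs is
$$(n-u-A)(u-A^+)\ge n(u-A^+)-u(u+a_+). \tag{9}$$

Only the following edges can lower $Y$. A step (F) lowers it by at most one, and a transfer by at most two.

- Steps (F) that make a node at level $b$ passive. There are at most $nA$ such edges.
- Steps (F) that make a node above $b$ passive, or a node below $b$ active. Both endpoints are off level $b$, so there are at most $u^2$.
- Transfers whose receiver is off level $b$. There are at most $u(u+a_+)$.
- Transfers whose receiver is at level $b$. There are at most $nA^+$. On $I_b''$ these are swaps, and they leave $Y$ unchanged unless the receiver is active, so only $AA^+\le ua_+$ of them matter.

With (5) this gives $\mathcal LY\ge n(u/2-Ca_+)$ on $I_b$. Since $0\le Y\le n$, identity (2) proves (7).

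On $I_b''$ the decreases of $Y$, summed over all edges, total at most
$$nA+Cu(u+a_+). \tag{10}$$
Put $\Lambda:=\varepsilon^{-1/2}$ and $f:=\min\{Y/u,\Lambda\}$. Here $u\ge1$ before and after each step of $I_b''$. The only steps that increase $u$ are transfers from level $b$ to a level at most $b-2$. At most $ua_+$ edges cause them, and each increases $u$ by one. A decrease of $Y$ by $r$ lowers $f$ by at most $r/u$. An increase of $u$ lowers $f$ by at most a further $\Lambda/u$.

If $Y+1\le\Lambda u$, every edge counted in (9) raises $f$ by $1/u$. Then (5), (9) and (10) give
$$\mathcal Lf/n\ge1-C\varepsilon-(1+C\sqrt\varepsilon)\,a_+/u. \tag{11}$$
If $Y+1>\Lambda u$, then $a_+\ge Y-u\ge\Lambda u/2$, that is, $1\le2\sqrt\varepsilon\,a_+/u$. In this case the bound on the decreases alone gives (11), with a larger $C$. Since $0\le f\le\Lambda$, identity (2) proves (8). ∎

On $I_b''$ we have $u\ge\max\{|v|,1\}$. Hence, by (3),
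$$\langle a_+/u\rangle_{I_b''}\le\mathbb E\sum\frac1{k\max\{|v|,1\}}, \tag{12}$$
where the sum runs over the steps of $I_b''$ that lower $v$. Each value of $v$ occurs at most once in this sum.

Let $b^*$ be the unique integer in $[\mu-2\delta,\mu+1-2\delta)$. A nonempty plateau has $n(\mu-b)\le W_b\le2\delta n$, and so $b\ge b^*$.

*The case $b=b^*$.* Put $v_0:=n(\mu-b)\in\mathbb Z$. On $I_b''$,
$$1\le v-v_0=\sum_i(b-1-y_i)_+\le k\Delta .$$
The terms of (12) with $|v|\le\nu$ total at most $2\ln\nu+3$. Other terms exist only if $\nu=\Delta$. By the Cauchy–Schwarz inequality they total at most
$$\Big(\sum_{r\ge1}\min\{1,\Delta/r\}^2\Big)^{1/2}\Big(\sum_{|v|>\Delta}v^{-2}\Big)^{1/2}\le2 .$$

*The case $b>b^*$.* On $I_b$ we have $\sum_i(b-1-y_i)_+=W_{b-1}+n(b-1-\mu)>0$, so $k\ge1$. Let $\kappa_b$ be the minimum of $k$ over $I_b$, with $1/\kappa_b:=0$ if $I_b$ is empty. Then (12) is at most $(2\ln n+3)\,\mathbb E[1/\kappa_b]$. Also $\kappa_b\le k(\sigma_b)\le\delta n$ on a nonempty plateau, so
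$$\pi_b\le\delta n\,\mathbb E[1/\kappa_b]. \tag{13}$$

Set $S:=\sum_{b>b^*}\mathbb E[1/\kappa_b]$. Combining the two cases with (6), (8), (13) and Lemmas 4 and 5, we obtain
$$\tau\le(2+C\sqrt\varepsilon)(\ln\nu+S\ln n)+C_\varepsilon(1+\Delta/n)+\beta. \tag{14}$$

### C. Summation over Plateaus

To bound $S$, we show that for each plateau with $b>b^*$ some $\kappa_b$ nodes must absorb almost $n$ units. An exponential potential limits the total absorption per node to about $\Delta$.

*Lemma* 7. $S\le(1+C\varepsilon)\Delta/n+C_\varepsilon(\ln n)/n+\beta$.

*Proof.* Let $b>b^*$ and suppose $I_b\neq\emptyset$. For $t\in I_b$, let $t_0$ be the first time in $[\sigma_b,t]$ at which $k$ attains its minimum over that interval. Put
$$K(t):=\{i:y_i(t_0)\le b-2\}.$$
When $I_b$ ends we freeze $t_0$ and $K$, so that $|K|=\kappa_b$. Let $\Gamma(t)$ be the net load gained by this final set since $t_0$. At time $t_0$ its complement consists exactly of the nodes with load at least $b-1$. Therefore, for $t\ge t_0$,
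$$W_{b-1}(t)\ge\sum_{i\notin K}(y_i(t)-b+1)=W_{b-1}(t_0)-\Gamma(t)\ge(1-\varepsilon)n-\Gamma(t). \tag{15}$$

Let $J_b$ be the interval that starts when $I_b$ ends and lasts as long as $\Gamma<(1-4\varepsilon)n$. It is empty if $I_b$ is empty. Since $W_{b-1}(T)\le2\delta n$, (15) shows that $J_b$ ends by time $T$. On $J_b$,
$$3\varepsilon n<W_{b-1}<(1-\varepsilon)n,\qquad W_b\le2\delta n .$$
These inequalities determine $b$, so the intervals $J_b$ are disjoint. They also show that the number $W_{b-1}-W_b$ of nodes with load at least $b$ lies between $\varepsilon n$ and $(1-\varepsilon)n$. The configuration is thus $\varepsilon$-spread, and Lemma 5 gives
$$\sum_b\tau(J_b)\le C\varepsilon^{-2}(\Delta+\ln n)/n+\beta. \tag{16}$$

During $I_b\cup J_b$, give weight $1/|K(t)|$ to each transfer into $K(t)$. The total weight is at least $(1-4\varepsilon)n/\kappa_b$, and at most $a|K(t)|$ edges cause such a transfer. By (3),
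$$(1-4\varepsilon)n\,\mathbb E[1/\kappa_b]\le\langle a\rangle_{I_b}+\langle a\rangle_{J_b}.$$
At most $2\varepsilon n$ steps of $I_b$ lower $v$, so (3) also gives $\langle a_+\rangle_{I_b}\le2\varepsilon n\,\mathbb E[1/\kappa_b]$. Using $a\le a_++u$, (7) and (13), we get $\langle a\rangle_{I_b}\le C\varepsilon n\,\mathbb E[1/\kappa_b]$. Hence
$$(1-C\varepsilon)\,nS\le\sum_b\langle a\rangle_{J_b}. \tag{17}$$

Put $c:=b^*-\varepsilon^{-3}$. We need two facts about the times in $J_b$.

First, at most $2\varepsilon^3n$ nodes have load at most $c$. Indeed, the sum in (15) is positive and its positive terms total less than $n$. So fewer than $\varepsilon^3n$ nodes outside $K$ have load at most $c$, while $|K|\le\delta n$.

Second, $y_{\min}<c$. Indeed, by (15),
$$\sum_{i\in K}(c-y_i)>n(b-1-\mu)+3\varepsilon n-\kappa_b(b-1-c)\ge n(b^*-\mu)+3\varepsilon n-\kappa_b\varepsilon^{-3}>0 .$$

Now let $F:=\sum_i(\exp(\varepsilon(c-y_i))-1)_+$, and let $a'$ count the active nodes above level $c$. A transfer from one of these to a node $i$ below $c$ lowers $F$ by $(1-\exp(-\varepsilon))\exp(\varepsilon(c-y_i))$. Whenever $y_{\min}<c$, concavity of the logarithm therefore gives
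$$\mathcal L\ln(1+F)\le\frac{\mathcal LF}{1+F}\le-(1-\exp(-\varepsilon))\,a' .$$
At all other times $\mathcal L\ln(1+F)\le0$. Since $\ln(1+F(0))\le\varepsilon\Delta+\ln n$, identity (2) yields
$$\sum_b\langle a'\rangle_{J_b}\le(1+\varepsilon)(\Delta+\varepsilon^{-1}\ln n).$$
On $J_b$ we have $a\le a'+2\varepsilon^3n$. The lemma now follows from (16) and (17). ∎

*Proof of Proposition 1.* Insert Lemma 7 into (14), and use $(\Delta/n)\ln n\le(\Delta/n)\ln\nu+1$. By Lemma 2, the terms containing $\beta$ total at most $\varepsilon(1+\tau)$ for large $n$. Thus, for $n$ large in terms of $\varepsilon$,
$$\tau\le(2+C\sqrt\varepsilon)\Phi+C_\varepsilon(1+\Delta/n).$$
Letting $\nu\to\infty$ and then $\varepsilon\to0$ proves the second claim. One fixed $\varepsilon$ proves the first claim for large $n$, and (1) proves it for the remaining values of $n$. ∎

## IV. LOWER BOUND ON CONVERGENCE TIME

### A. Progress of the Top Level

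The notation of Section III, other than $\Phi$, is no longer in force. Fix an integer $k\ge1$ and let $\nu\to\infty$; implied constants may depend on $k$. Consider an initial state in which exactly $k$ nodes have load at most $M-2$ and at least one has load $M$. Proposition 1 and Lemma 2 give
$$\tau=O(\Phi),\qquad n^2\beta=o(\Phi).$$

A node is *top* if its load is $y_{\max}$, and *low* if its load is at most $y_{\max}-2$. Let $g$ count the non-top nodes and $h\le g$ the low nodes. Let $a_1$ and $a_0$ count the active top and active non-top nodes. A *descent* is a transfer from a top node to a low node, and $a_1h$ edges cause one.

Define the *progress*
$$Z:=n(M-y_{\max})+g .$$
It changes only at descents. It increases by one unless $y_{\max}$ drops, in which case it also skips $g'$ values, where $g'$ is the new value of $g$. We have $Z(T)=n(M-\mu)$ and $Z(T)-Z(0)\le k\Delta$. The number $P$ of values taken by $y_{\max}$ is at most $2+k\Delta/n$.

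Let $K(t)$ be the set of nodes that have been low at all times up to $t$. Let $k(z)$ be the value of $\max\{|K|,1\}$ at the first time that $Z\ge z$. Finally, put
$$w(z):=\begin{cases}1/\operatorname{dist}(z,n\mathbb Z)&\text{if }\ln\nu\le\operatorname{dist}(z,n\mathbb Z)\le n/32,\\0&\text{otherwise.}\end{cases}$$

*Proposition* 2. For these initial states,
$$\tau\ge\sum_{z=Z(0)}^{Z(T)-1}w(z)\,\mathbb E[1/k(z)]-o(\Phi).$$

*Proof.* We proceed in three steps.

*Step 1: Few non-top nodes are active.* We claim that
$$\langle gh\rangle=O(n\Phi),\qquad\langle a_0\rangle=O(\Phi). \tag{18}$$
While $y_{\max}=c+1$, the function $F=W_c$ equals $n-g$, and $\rho_F=Fgh/n$. From the start of this period, $F$ falls by at most $\min\{n,k\Delta\}\le k\nu$. Apply Lemma 3 with $\varphi(z)=1/\max\{z,1\}$ and sum over the $P$ periods. This gives
$$\langle gh\rangle/n\le CP(1+\ln(k\nu))+n\beta=O(\Phi).$$

Transfers never increase $a_0$. At most $gh$ edges increase it through (F). Every passive node that is not low can make any active non-top node passive. Hence
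$$\mathcal La_0\le gh-(p-h)a_0\le2gh-pa_0 .$$
Since $a_0(0)=0$, identity (2) gives $\langle pa_0\rangle\le2\langle gh\rangle$. Thus $\langle a_0\rangle\le32\langle gh\rangle/n+n\beta$, which proves (18).

*Step 2: At most values of $Z$, all low nodes lie in $K$.* Call a low node outside $K$ a *stray*, and let $H=h-|K|$ be the number of strays. Consider
$$Q:=\sum_{i\notin K}(y_{\max}-1-y_i)_+,\qquad Q(0)=0 .$$
In each step, first move the load, then update $y_{\max}$, and then update $K$.

- A transfer raises $Q$, by one, only if it goes from a non-top node into $K$. At most $ka_0$ edges do this.
- A descent into a stray lowers $Q$ by one.
- A drop of $y_{\max}$ that skips $g'$ values of $Z$ lowers $Q$ by at least $g'-k$.
- A node that leaves $K$ contributes zero to $Q$ at that moment.

So the expected number of descents into strays, plus the expected number of skipped values, is at most $k\langle a_0\rangle+kP=O(\Phi)$. In particular $\langle a_1H\rangle=O(\Phi)$. When $H\ge1$ we have $h\le(k+1)H$. Hence the expected number of descents made while a stray exists is also $O(\Phi)$.

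Call $z\in[Z(0),Z(T))$ *regular* if a descent occurs with $Z=z$ and $H=0$. At that descent $h\le k(z)$. We have shown that the expected number of values that are not regular is $O(\Phi)$. Since $w\le1/\ln\nu$, identity (3) gives
$$\langle a_1w(Z)\rangle=\mathbb E\sum_{\text{descents}}\frac{w(Z)}h\ge\sum_{z=Z(0)}^{Z(T)-1}w(z)\,\mathbb E[1/k(z)]-o(\Phi). \tag{19}$$

*Step 3: The left side of (19) is at most $\tau+o(\Phi)$.* Note that $\operatorname{dist}(Z,n\mathbb Z)=\min\{g,n-g\}$. When $n-g\le n/32$, we have $a_1w(Z)\le1$, because $a_1\le n-g$.

The other times with $w(Z)>0$ form at most $P$ intervals $I$, one for each value of $y_{\max}$, on which $\ln\nu\le g\le n/32$. Let $q$ count the passive top nodes. On $I$, transfers do not change $q$. Through (F), exactly $qa_1$ edges raise $q$ by one, and at most $qg$ edges lower it by one. Put
$$f:=\frac1g\ln\frac n{\max\{q,n/64\}}\in[0,5/\ln\nu].$$
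Descents cannot increase $f$. Outside $\mathcal B$ we have $q\ge p-g\ge n/32$, so
$$\mathcal Lf\le q\ln\frac q{q-1}-\frac{qa_1}g\ln\frac{q+1}q\le\Big(1+\frac Cn\Big)-\Big(1-\frac Cn\Big)\frac{a_1}g .$$
On $\mathcal B$ we use $\mathcal Lf\le5n^2$ and $a_1/g\le n$. By (2),
$$(1-C/n)\langle a_1/g\rangle_I\le(1+C/n)\tau(I)+5/\ln\nu+6n^2\tau(I\cap\mathcal B).$$
Summing over the intervals gives $\langle a_1w(Z)\rangle\le\tau+o(\Phi)$. With (19), this proves the proposition. ∎

### B. Proof of Theorem 1(2)

By Lemma 4(2), it suffices to find initial states with $\tau\ge(2-o(1))\Phi$. Passing to subsequences, we may assume that $\Delta/n\to\gamma\in[0,\infty]$. We use the following harmonic sum estimate. For fixed $0<\alpha<1/2$, the sum of $w$ over the integers within distance $\alpha\nu$ of a given multiple of $n$ is $(2-o(1))\ln\nu$.

*The case $\gamma=0$.* Place one node at $m$, place $\lfloor\Delta/2\rfloor$ nodes at $M$, and place the rest at $M-1$. Then $k=1$, $Z(0)=n-\lfloor\Delta/2\rfloor$ and $Z(T)=Z(0)+\Delta-1$. The multiple $n$ contributes $(2-o(1))\ln\nu=(2-o(1))\Phi$ in Proposition 2.

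*The case $\gamma=\infty$.* Take $x_0=(m,M,\dots,M)$. Then $k=1$, $Z(0)=1$ and $Z(T)=\Delta$. At least $\Delta/n-2$ multiples of $n$ contribute $(2-o(1))\ln\nu$ each, for a total of $(2-o(1))\Phi$.

*The case $0<\gamma<\infty$.* Here $\Phi=(1+\gamma+o(1))\ln n$ and $P=O(1)$. Fix $k\ge\max\{2,2/\gamma\}$ and put
$$r:=\lfloor\gamma k\rfloor-1,\qquad\theta:=\frac1{2k},\qquad d:=\lfloor(r-\theta)n/k\rfloor .$$
Place node $1$ at $m$, nodes $2,\dots,k$ at $M-d$, and the rest at $M$. Since $\Delta-d\ge n/k-o(n)$, this state lies in $\mathcal X$ for large $n$, and
$$Z(0)=k,\qquad Z(T)=kd+(\Delta-d)\ge(r+\theta-o(1))n .$$
Let $t_1$ be the first time at which $Z\ge z_1:=(r-\theta/2)n$. We claim that $K(t_1)\subseteq\{1\}$ with probability $1-o(1)$.

By time $t_1$, the nodes $k+1,\dots,n$ have lost a total load of at least $z_1-kP$. So some node $l\le k$ has gained at least $d+\theta n/(2k)-P$. A node $i\in K(t_1)\setminus\{1\}$ has gained less than $d$. If such a node exists, then $y_l-y_i$ has grown by at least $\theta n/(2k)-P$ while $i$ remained in $K$.

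Fix a pair $(l,i)$, and stop at $t_1$ or when $i$ leaves $K$, whichever comes first. Before that time $\mathcal Ly_l\le a_1+a_0$ and $\mathcal Ly_i\ge a_1-h$, so $\mathcal L(y_l-y_i)\le a_0+h$. At most $4n$ edges change $y_l-y_i$, each by at most two. The martingale part of the stopped difference therefore has second moment at most $16n\tau$. By (18) and $\langle h\rangle\le(\tau\langle gh\rangle)^{1/2}$, the expected positive part of the growth is at most
$$\langle a_0\rangle+\langle h\rangle+4\sqrt{n\tau}=O(\sqrt n\,\ln n).$$
Markov's inequality and a union bound over the at most $k^2$ pairs prove the claim.

It follows that $\mathbb E[1/k(z)]=1-o(1)$ uniformly for $z\ge z_1$. So the multiple $rn$ contributes $(2-o(1))\ln n$ in Proposition 2. Each of $n,2n,\dots,(r-1)n$ contributes at least $(2-o(1))(\ln n)/k$. Since $(r-1)/k\ge\gamma-3/k$,
$$\tau\ge(2-o(1))(1+\gamma-3/k)\ln n .$$
As $k$ can be arbitrarily large, this completes the proof. ∎

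### C. Proof of Theorem 1(1)

Only the lower bound remains. By part (2), it holds when $\nu$ exceeds an absolute constant. For bounded $\nu$ it suffices to prove a lower bound of order $n(n+\Delta)$.

Starting from $(m+2,m+1,\dots,m+1,m)$, convergence requires a transfer that is not a swap. At each time at most one edge causes such a transfer, so $E_{qa}\ge N$.

Starting from $(m,M,\dots,M)$, the state of node $1$ must rise at least $\lfloor\Delta/2\rfloor$ times. Node $1$ is the receiver with probability $1/n$ at each step, so $E_{qa}\ge n\lfloor\Delta/2\rfloor$. The larger of the two bounds has the required order. ∎

*Remark* 1. The first of these states is, up to a shift, the one used as the worst case in the simulations of [2]. Its mean convergence time is $\Theta(n^2)$, by the bound just proved and Theorem 1(1) with $\Delta=2$. For $\Delta\le n$, the true worst case is slower by a factor of order $\ln\Delta$.

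## V. CONCLUSIONS

For complete digraphs with uniform edge selection, we have determined the order of the worst-case mean convergence time of the **QA** algorithm in both $n$ and $\Delta$, and its leading constant when both are large. The leading term comes from the periods in which almost all loads agree and few surpluses are available.

The monotonicity of convex functions of the loads holds on any graph on which **QA** can run. Lemmas 2, 3 and 6, however, use completeness. Sharp bounds for other topologies, and for the original algorithm of [1], are not addressed here.

## APPENDIX

*Proof of Lemma 2.* Let $D$ count the unordered pairs with $x_i\ne x_j$, and let $G$ count those in which both nodes are passive. By (R1)–(R3), exactly $G$ edges lower $p$ by one and exactly $D-G$ edges raise it by one. Before $T$ we have $D\ge1$, since equal states imply $y_{\max}-y_{\min}\le1$.

Suppose that $r$ nodes lie outside a largest class of equal states. Then $D\ge nr/2$ and $G\le pr$. Hence $G\le D/4$ when $p\le n/8$. For $f:=2^{n/16-p}$ we then have
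$$\mathcal Lf=f\cdot(3G-D)/2\le-f/8 .$$
In particular $\mathcal Lf\le-1/8$ on $\mathcal B$. When $p>n/8$, we have $\mathcal Lf\le n^22^{-n/16}$. By (2),
$$-2^{-15n/16}\le\langle\mathcal Lf\rangle\le-\beta/8+n^22^{-n/16}\tau,$$
and the lemma follows. ∎

*Proof of Lemma 3.* Fix a list of $r\in\{2,3\}$ edges on at most four nodes. Consider the event that, in the next $n$ steps, the selected edges touching these nodes are exactly this list, in order. Its probability is at least
$$\binom nrN^{-r}(1-8/n)^n\ge c_0n^{-r}.$$

Fix a time $t<T$ outside $\mathcal B$ and nodes with $y_j>y_i$. At least one of the following cases holds.

1) At least $n/32$ passive nodes $l$ have $y_l<y_j$. Use the lists $(l,j),(j,i)$.

2) At least $n/32$ passive nodes $l$ have $y_l\ge y_j$. Use the lists $(l,l'),(l',j),(j,i)$, where $y_{l'}<y_j$.

By Lemma 1, each list ends with a transfer from $j$ to $i$ at their time-$t$ loads. This remains true when some of the named nodes coincide. Within each case the events are disjoint: the only selected edge into $j$ identifies its sender, and in case 2) the first edge into $l'$ identifies $l$. Such a transfer therefore occurs with probability at least $c_0\ell_j/n^2$.

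No step increases $F$, so summing over $(j,i)$ gives
$$\mathbb E[F(t)-F(t+n)\mid\text{history up to }t]\ge c_0\,\rho_F(t)/n .$$
Moreover, $\varphi(F(t))(F(t)-F(t+n))\le\int_{F(t+n)}^{F(t)}\varphi$. Since $F$ is constant after $T$, these integrals, summed over $t\ge\sigma$, total at most $n\int_{F(T)}^{F(\sigma)}\varphi$. Taking expectations and dividing by $N$ proves the lemma. ∎

*Proof of Lemma 4.* (1) From time $T$ on, let $z$ count the active nodes at level $L$. Then $z\le n-1$, and $z=0$ implies average consensus. By Lemma 1, $z$ never increases. Each of the $z(n-z)$ edges from the other nodes to these nodes lowers it by one. Hence the mean additional time is at most $N\sum_{z=1}^{n-1}1/(z(n-z))\le N$.

(2) Suppose the extreme loads are $b+1$ and $b-1$, held by $n_+$ and $n_-$ nodes respectively. Then $|b-\mu|<1$, so at most two values of $b$ are possible. The function $F:=W_b-n(\mu-b)_+$ is always nonnegative. At such times it equals $\min\{n_+,n_-\}$, and
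$$\rho_F=n_+(n-n_+)n_-/n\ge F^2/2 .$$
Lemma 3 with $\varphi(z)=\max\{z,1\}^{-2}$ gives the first claim. The second follows because $y_{\max}-y_{\min}\le2$ from time $T_{qa}$ on. ∎

*Proof of Lemma 5.* We use the three functions
$$F_+:=V_{L+1},\qquad F_-:=\sum_i(2^{L-y_i}-1)_+,\qquad F_0:=\sum_i2^{y_i-m}.$$
They are integer-valued and at most $n2^\Delta$. By (4), it suffices to show that at each time in $I$ one of them is positive and satisfies $\rho_F\ge c_0\eta^2nF$.

Suppose first that the configuration is $\eta$-spread. Call an integer $c$ a *cut* if at least $\eta n/2$ nodes have load at most $c$, and at least $\eta n/2$ have load above $c$. The least $c$ with the first property is a cut. There are two favourable situations.

- (a) $F_+>0$ and at least $\eta n/2$ nodes have load at most $L$. Transfers to these nodes from levels at least $L+2$ give $\rho_{F_+}\ge\eta^2nF_+/8$.
- (b) $F_->0$ and there is a cut $c\ge L$. Transfers from above $c$ to below $L$ give $\rho_{F_-}\ge\eta^2nF_-/8$.

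Before $T$ we have $F_++F_->0$. Let $c$ be a cut. If both functions are positive, then (b) holds when $c\ge L$, and (a) holds otherwise.

If $F_-=0$, all loads are at least $L$, so $c\ge L$. For $c=L$, (a) holds. For $c>L$, at least $\eta n/2$ loads are at least $L+2$. Since $\mu<L+1$, at least as many loads equal $L$, and (a) holds again.

If $F_+=0$, all loads are at most $L+1$, so $c\le L$. For $c=L$, (b) holds. For $c<L$, at least $\eta n/2$ loads are below $L$. Since $\mu\ge L$, at least as many loads equal $L+1$. Thus $L$ is a cut, and (b) holds again.

Finally, suppose that level $b$ holds more than $(1-\eta)n$ nodes and $V_b>2\eta n$. Level $b+1$ contributes less than $\eta n$ to $V_b$, so $U:=\sum_{y_j\ge b+2}2^{y_j-b}>\eta n$. Hence $F_0\le2^{b-m}(2n+U)\le3\cdot2^{b-m}U/\eta$. Transfers from levels at least $b+2$ to level $b$ give
$$\rho_{F_0}\ge n\,2^{b-m}U/16\ge\eta nF_0/48 .$$
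This completes the proof. ∎
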